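\documentclass{article}
\usepackage{amssymb,amsfonts,amsthm,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\def\E{\mathsf{E}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\F{\mathbb{F}}
\def\cC{\mathcal{C}}
\def\cL{\mathcal{L}}
\def\eps{\varepsilon}
\def\dev#1{[\![#1]\!]}
\def\nm#1{\|#1\|}

\begin{document}

\begin{center}
{\Large\bf Optimal stochastic Lipschitz continuity for high dimensional
Lasso with or without linear covariate structures}\\[1em]
Short title: Optimal stochastic Lipschitz continuity\\[1em]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Chi (2010) bounded the local Lipschitz coefficient, in $\ell_1$ norm, of
the fluctuation of an empirical loss that depends on $k$ linear
combinations of covariates.  That bound is exponential in $k$ and linear
in the radius $R$ of the parameter domain.  We remove the linear structure
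altogether.  For $N$ observations and $p$ parameters, if the first and the
unmixed second partial derivatives of the losses are bounded, the
coefficient is $O(\sqrt{(1+R)N\ln(2p)})$.  In Chi's model we find its
worst-case order for all values of $N$, $k$, $p$ and $R$.  With no further
smoothness, we also bound the global Lipschitz coefficient, that is, the
uniform deviation of the gradient.  It carries an extra logarithmic factor,
which we show to be exact.  The results are applied to Lasso and to hidden
variable models.  The main tool is a chaining argument on second
differences.
\end{abstract}

\section{Introduction}

Let $Y_1,\ldots,Y_N$ be independent observations and $f_i(u,Y_i)$ be losses
with parameter $u\in\R^p$, where $p$ may be far larger than $N$.  The error
of $\ell_1$ regularized estimation (Lasso) is governed by the fluctuation
$$
\Phi(u)=\sum_{i\le N}\bigl(f_i(u,Y_i)-\E f_i(u,Y_i)\bigr).
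$$
Given $\theta\in\R^p$ and the ball $B_R=\{u:\nm{u-\theta}_1\le R\}$, the
local and global stochastic Lipschitz coefficients are
\begin{equation}\label{eq:coef}
\Lambda_0=\sup_{u\in B_R\setminus\{\theta\}}
\frac{|\Phi(u)-\Phi(\theta)|}{\nm{u-\theta}_1},\qquad
\Lambda=\sup_{u\ne v\in B_R}\frac{|\Phi(u)-\Phi(v)|}{\nm{u-v}_1}.
\end{equation}
The main theorem of Chi \cite[Theorem 3.1]{chi} bounds $\Lambda_0$ when
$f_i(u,y)=\gamma_i(Z_iu,y)$, with $Z_i$ a $k\times p$ matrix and $\gamma_i$
having bounded and Lipschitz partial derivatives.  The leading example is
\begin{equation}\label{eq:block}
f_i(u,y)=\gamma_i(X_i^\top u_1,\ldots,X_i^\top u_k,y),\qquad
X_i,u_j\in\R^m,\quad p=km.
\end{equation}
If the bounds on the derivatives and covariates are 1, the theorem gives
order $(1+k\beta_kR)\,k\sqrt{N\ln p}$ for \eqref{eq:block}, where
$\beta_k\le 3^k+3^{k-1}-2^k$ comes from a multivariate comparison
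inequality for Rademacher complexity.

Other comparison inequalities have been found since.  Van de Geer
\cite{vdg} derived one from generic chaining, and Foster and Rakhlin
\cite{fr} gave one for $\ell_\infty$-Lipschitz functions.  The inequality
of Maurer \cite{maurer} has a constant free of $k$.  Applied to the losses
\eqref{eq:block}, it gives $\sqrt{kN\ln p}$, apart from the cost of peeling
over radii.  Applied to their derivatives, in the manner of \cite{fss}, it
gives $(1+R)\sqrt{N\ln p}$.  All these arguments compare $\Phi$ with a
linear process, and so depend on the way the loss is composed from linear
forms.  For general nonlinear losses, the bound in \cite[Theorem 4.3]{vdg}
excludes $p>N$.  When $p>N$, Mei, Bai and Montanari \cite{mbm} impose a
linearity condition on the gradient.  Beyhum and Portier \cite{bp} take a
bound on a truncated version of $\Lambda_0$ as an assumption and verify it
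for single index models.  Some condition is needed, as Feldman
\cite{feldman} showed that uniform convergence of nonsmooth Lipschitz
losses on an $\ell_1$ ball can require $N$ of order $p$.

We show that smoothness along the coordinate axes is such a condition.  No
linear structure, convexity, or bound on mixed derivatives is required.
With the derivative bounds again set to 1, there are three results.  First,
$\Lambda_0=O(\sqrt{(1+R)N\ln(2p)})$, on one event for all $R$.  Second, for
the losses \eqref{eq:block} under the assumption of \cite{chi}, the
worst-case order of $\E\Lambda_0$ is
$$
\min\Bigl\{N,\ \sqrt{N[s\ln(ep/s)+\ln\ln(e+R)]}\Bigr\},
\qquad s=\min(k,1+R).
$$
For $m\ge k$, the factor $\min(\sqrt k,1+R)$ obtained above thus becomes
$\min(\sqrt k,\sqrt{1+R})$, and it cannot be lowered further.  Third,
$\Lambda=O((1+R\ln(2N))\sqrt{N\ln(2p)})$, and we find the exact worst-case
order when $p\ge4N^2$.  So the empirical gradient converges uniformly, with
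logarithmic dependence on $p$, although the gradients of the losses need
not even be Lipschitz.

Section \ref{sec:max} gives two maximal inequalities, which take the place
of the comparison theorems.  We round $u$ at random to finer and finer
grids.  The rounding is unbiased, so first order terms cancel and only
unmixed second differences enter the chain.  The argument draws on Maurey's
empirical method \cite{pisier}, randomized rounding \cite{rt}, Lindeberg's
replacement method, and the telescoping of multilevel Monte Carlo
\cite{giles}.  The gap between a smooth loss and its average under a
perturbation is also used in PAC-Bayes analysis; see \cite{lcg}, where it
is treated by comparison inequalities.  Section \ref{sec:lip} contains the
main theorems.  Section \ref{sec:lasso} applies them to Lasso, and Section
\ref{sec:hidden} to hidden covariates.  Two auxiliary constructions are
deferred to the Appendix.

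\subsection{Notation}

By $c$ and $C$ we denote positive universal constants that may change from
line to line, and $a\asymp b$ means $cb\le a\le Cb$.  The standard basis
vectors are $e_h$, and $\eps_i$, $\eps_{ij}$ are independent Rademacher
variables.  A function is $(M,\ell_q)$-Lipschitz if it is $M$-Lipschitz for
the $\ell_q$ norm.  For $\delta>0$, put
\begin{align*}
\Delta_{h,\delta}f(u)&=f(u+\delta e_h)-f(u),\\
\Delta^2_{h,\delta}f(u)&=f(u+\delta e_h)-2f(u)+f(u-\delta e_h).
\end{align*}

For a random variable $\xi$, let $\dev\xi=\xi-\E\xi$, and let $\tau(\xi)$
be the least $a\ge0$ such that $\E e^{t\xi}\le e^{a^2t^2/2}$ for all
$t\in\R$.  It is standard that $\tau$ is a norm, that $\tau^2$ is
subadditive over independent summands, that $\tau(\dev\xi)\le a$ if
$|\xi|\le a$, and that
\begin{equation}\label{eq:tail}
\Pr\{|\xi|>a\sqrt{2x}\}\le2e^{-x}\quad\text{if }\tau(\xi)\le a.
\end{equation}

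Let $H(s)=s\ln(4e(1+p/s))$ for $s>0$, and $H(0)=0$.  This function is
increasing and concave, so $H(ts)\le tH(s)$ for $t\ge1$.  Finally, for
$\rho\ge0$ let
\begin{equation}\label{eq:K}
K(\rho)=H(1+\min(\rho,p))+2\ln(2+\log_2(1+\rho))
\le C(1+\rho)\ln(2p).
\end{equation}

\section{Maximal inequalities for coordinatewise smooth processes}
\label{sec:max}

In this section, $\Phi$ is any real valued process on $\R^p$ with
continuous paths, and $q\in(0,1)$.

\begin{theorem}\label{thm:ratio}
Suppose there are $\sigma_1,\sigma_2>0$ such that for all $u$, $h$ and
$\delta$,
\begin{equation}\label{eq:incr}
\tau(\Delta_{h,\delta}\Phi(u))\le\sigma_1\delta,\qquad
\tau(\Delta^2_{h,\delta}\Phi(u))\le\sigma_2\delta^2.
\end{equation}
Then with probability at least $1-q$, for all $u\in\R^p$,
$$
|\Phi(u)-\Phi(0)|\le9\sigma_1\nm u_1
\sqrt{K(\sigma_2\nm u_1/\sigma_1)+\ln(10/q)}.
$$
\end{theorem}

The next version is meant for processes of small amplitude and large
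curvature, such as differences of difference quotients.

\begin{theorem}\label{thm:amp}
Suppose there are $A,B>0$ such that $\tau(\Phi(u))\le A$ and
$\tau(\Delta^2_{h,\delta}\Phi(u))\le B\delta^2$ for all $u$, $h$ and
$\delta$.  Then for each $R>0$, with probability at least $1-q$,
$$
\sup_{\nm u_1\le R}|\Phi(u)|\le4A\sqrt{H(1+BR^2/A)+\ln(10/q)}.
$$
\end{theorem}

\subsection{Proofs}

Given $u\in\R^p$ and $\delta>0$, let $U_\delta$ be the random vector with
independent coordinates and mean $u$, whose $h$th coordinate is either
$\delta\lfloor u_h/\delta\rfloor$ or $\delta\lceil u_h/\delta\rceil$.
Denote by $\E_U$ the average over this rounding only.  It is a finite
convex combination.  Define
$$
T_\delta f(u)=\E_Uf(U_\delta),\qquad G_\delta f=f-T_{2\delta}f.
$$

\begin{lemma}\label{lem:round}
(1) If $f$ is continuous, $\delta>0$ and $\delta_d=2^{-d}\delta$, then
\begin{equation}\label{eq:chain}
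f(u)=\E_Uf(U_\delta)+\sum_{d\ge1}\E_U(G_{\delta_d}f)(U_{\delta_d}).
\end{equation}
(2) If $\tau(\Delta^2_{h,\delta}\Phi(v))\le w$ for all $v$ and $h$, then for
$z\in\Z^p$,
$$
\tau(G_\delta\Phi(\delta z))\le(w/2)\min(\nm z_1,p).
$$
(3) Let $n=\nm{U_\delta}_1/\delta$ and $\mu=\nm u_1/\delta$.  Then for
$x\ge0$,
\begin{align*}
\E_U\sqrt{H(n)+x}&\le\sqrt{H(1+\mu)+x},\\
\E_U\bigl[n\sqrt{H(n)+x}\,\bigr]&\le\mu\sqrt{H(1+\mu)+x}.
\end{align*}
\end{lemma}

\begin{proof}
(1) On each closed cell of the grid $2\delta\Z^p$, and hence on each cell
of $\delta\Z^p$, $T_{2\delta}f$ is affine in every coordinate separately.
Therefore $T_\delta T_{2\delta}f=T_{2\delta}f$, which gives
$T_\delta G_\delta f=T_\delta f-T_{2\delta}f$.  So the series telescopes,
and $T_{\delta_d}f(u)\to f(u)$ by continuity.

(2) Let $h_1,\ldots,h_M$ be the indices at which $z$ is odd.  Then
$M\le\min(\nm z_1,p)$.  Put
$V_l=\delta z+\delta\sum_{i\le l}\eps_ie_{h_i}$.  The rounding of
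$\delta z$ to $2\delta\Z^p$ has the law of $V_M$, so
$$
-G_\delta\Phi(\delta z)=\sum_{l\le M}\E_\eps[\Phi(V_l)-\Phi(V_{l-1})]
=\frac12\sum_{l\le M}\E_\eps\Delta^2_{h_l,\delta}\Phi(V_{l-1}).
$$
Now use the triangle inequality for $\tau$.

(3) Since 0 is a grid point, rounding does not reverse the sign of any
coordinate.  Thus $\E_Un=\mu$, and $n$ is a nonnegative constant plus a sum
of independent Bernoulli variables, so its variance is at most $\mu$.  The
function $\sqrt{H(\cdot)+x}$ is concave and increasing, and Jensen's
inequality gives the first bound.  For the second we may assume $\mu>0$.
Apply Jensen's inequality to the law of $n$ reweighted by $n/\mu$, whose
mean is $\E_Un^2/\mu\le1+\mu$.
\end{proof}

For $n\ge1$, the number of $z\in\Z^p$ with $\nm z_1=n$ is at most
$2^n\binom{p+n-1}{n}\le2^{-n}e^{H(n)}$.  Let
$x_j=\ln(10/q)+2\ln(1+|j|)$.  Then
\begin{equation}\label{eq:sum}
\sum_{z\ne0}e^{-H(\nm z_1)}\le1,\qquad
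\sum_{j\in\Z}e^{-x_j}=\frac{(\pi^2/3-1)q}{10}<\frac q4.
\end{equation}
Since $x_j>2$, we also have, for integers $d\ge1$,
\begin{equation}\label{eq:x}
x_{j-d}\le x_j+2\ln(1+d)\le2^dx_j.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:ratio}]
Replacing $\Phi(u)$ with
$(\sigma_2/\sigma_1^2)[\Phi(\sigma_1u/\sigma_2)-\Phi(0)]$, we may assume
$\sigma_1=\sigma_2=1$ and $\Phi(0)=0$.  Summing first differences along a
lattice path gives $\tau(\Phi(\delta z))\le\delta\nm z_1$.  The two bounds
in \eqref{eq:incr} give
$\tau(\Delta^2_{h,\delta}\Phi(v))\le2\delta\min(1,\delta)$.  By Lemma
\ref{lem:round}(2), \eqref{eq:tail} and \eqref{eq:sum}, with probability at
least $1-q$, for all $j\in\Z$ and $z\in\Z^p$, with $\delta=2^j$ and
$n=\nm z_1$,
\begin{align*}
|\Phi(\delta z)|&\le\delta n\sqrt{2(H(n)+x_j)},\\
|G_\delta\Phi(\delta z)|&\le\delta\min(1,\delta)\min(n,p)
\sqrt{2(H(n)+x_j)}.
\end{align*}
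Both left hand sides vanish at $z=0$.  The rest of the proof is
deterministic and takes place on this event.

Fix $u$ and let $r=\nm u_1$.  Let $J$ be the least nonnegative integer with
$p2^J\ge r$, and put
$$
s=1+\min(r,p),\qquad W=\sqrt{2(H(s)+x_J)}.
$$
We use \eqref{eq:chain} with initial mesh $2^J$.  As $1+r2^{-J}\le s$,
Lemma \ref{lem:round}(3) bounds the absolute value of the first term by
$rW$.  For $\delta=2^{J-d}$, we have $1+r/\delta\le2^ds$.  So by both parts
of Lemma \ref{lem:round}(3) and by \eqref{eq:x},
$$
|\E_UG_\delta\Phi(U_\delta)|\le\min(1,\delta)\min(r,p\delta)\,2^{d/2}W.
$$
If $J=0$, then $\min(1,\delta)=2^{-d}$.  If $J>0$, then
$p\delta<2r2^{-d}$.  In both cases the right hand side is at most
$2r2^{-d/2}W$.  Consequently,
$$
|\Phi(u)|\le\Bigl(1+2\sum_{d\ge1}2^{-d/2}\Bigr)rW
\le9r\sqrt{H(s)+x_J}.
$$
It remains to note that $1+J\le2+\log_2(1+r)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:amp}]
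Let $\delta_d=2^{-d}A/(BR)$ for $d\ge0$, and $s=1+BR^2/A$.  By Lemma
\ref{lem:round}(2), \eqref{eq:tail} and \eqref{eq:sum}, outside an event of
probability at most $4e^{-x_0}+2\sum_{d\ge1}e^{-x_{-d}}<q$, for all
$z\in\Z^p$ and $d\ge1$, with $n=\nm z_1$,
\begin{align*}
|\Phi(\delta_0z)|&\le A\sqrt{2(H(n)+x_0)},\\
|G_{\delta_d}\Phi(\delta_dz)|&\le\tfrac12B\delta_d^2\,n
\sqrt{2(H(n)+x_{-d})}.
\end{align*}
Let $\nm u_1\le R$ and $W=\sqrt{2(H(s)+x_0)}$.  Note that
$1+R/\delta_d\le2^ds$.  By Lemma \ref{lem:round}(3) and \eqref{eq:x}, the
first term of \eqref{eq:chain}, with initial mesh $\delta_0$, is at most
$AW$ in absolute value.  The $d$th term of the series is at most
$\frac12B\delta_dR\,2^{d/2}W=\frac12A2^{-d/2}W$.  The total is less than
$4A\sqrt{H(s)+x_0}$.
\end{proof}

\section{Stochastic Lipschitz conditions}\label{sec:lip}

From now on, $Y_1,\ldots,Y_N$ are independent,
$\Phi(u)=\sum_i\dev{f_i(u,Y_i)}$, $\theta\in\R^p$ is fixed, and
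$\Lambda_0$, $\Lambda$ are as in \eqref{eq:coef}.  Each $f_i(u,Y_i)$ is
taken to be integrable.

\begin{assumption}\label{a:coord}
The partial derivatives $\partial_hf_i(u,y)$ in $u$ exist, and for all
$u\in\R^p$, $t\in\R$ and $y$,
$$
|\partial_hf_i(u,y)|\le a_{ih},\qquad
|\partial_hf_i(u+te_h,y)-\partial_hf_i(u,y)|\le b_{ih}|t|.
$$
The numbers $\sigma_1,\sigma_2>0$ satisfy $\sum_ia_{ih}^2\le\sigma_1^2$ and
$\sum_ib_{ih}^2\le\sigma_2^2$ for all $h\le p$.
\end{assumption}

The radius enters the bounds through $\rho=\sigma_2R/\sigma_1$.

\begin{theorem}[Local stochastic Lipschitz continuity]\label{thm:local}
Under Assumption \ref{a:coord}, for $q\in(0,1)$, with probability at least
$1-q$, simultaneously for all $R>0$,
$$
\Lambda_0\le9\sigma_1\sqrt{K(\rho)+\ln(10/q)}
\le C\sigma_1\sqrt{(1+\rho)\ln(2p)+\ln(1/q)}.
$$
\end{theorem}

\begin{theorem}[Stochastic Lipschitz continuity]\label{thm:global}
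Let $R>0$, $q\in(0,1)$ and $x=\ln(2p/q)$.  Under Assumption \ref{a:coord},
with probability at least $1-q$,
$$
\Lambda\le\sup_{u\in B_R}\max_{h\le p}|\partial_h\Phi(u)|
\le C\sigma_1\sqrt x
\Bigl[1+\rho\ln\Bigl(2+\frac{N}{(1+\rho)^2x}\Bigr)\Bigr].
$$
\end{theorem}

To compare with \cite{chi}, we recall the assumption made there.

\begin{assumption}\label{a:chi}
$f_i(u,y)=\gamma_i(Z_iu,y)$, where $Z_i=(Z_{ijh})_{j\le k,h\le p}$ is fixed
and $\gamma_i(\cdot,y)$ is differentiable on $\R^k$.  Each
$\partial_j\gamma_i(\cdot,y)$ is bounded by $F_1$ in absolute value and is
$(F_2,\ell_\infty)$-Lipschitz.
\end{assumption}

Let $M_Z=\max|Z_{ijh}|$ and $S_Z^2=\max_h\sum_i(\sum_j|Z_{ijh}|)^2$.  By the
chain rule, Assumption \ref{a:chi} implies Assumption \ref{a:coord} with
$a_{ih}=F_1\sum_j|Z_{ijh}|$ and $b_{ih}=F_2M_Z\sum_j|Z_{ijh}|$.  So we may
take $\sigma_1=F_1S_Z$ and $\rho=F_2M_ZR/F_1$, and Theorem \ref{thm:local}
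gives
$$
\Lambda_0\le CF_1S_Z\bigl[\sqrt{\ln(2p/q)}+\sqrt\rho\,\sqrt{\ln(2p)}\,\bigr].
$$
Since $S_Z^2\le k\max_h\sum_{i,j}Z_{ijh}^2$, the Lipschitz bound in
\cite[Theorem 3.1]{chi}, for a domain of $\ell_1$ diameter $R$, is at least
$$
F_1S_Z\bigl[\sqrt{\ln(2p/q)}+k\beta_k\rho\,\sqrt{\ln(2p)}\,\bigr].
$$
Thus, for every design, $k\beta_k\rho$ is replaced with $\sqrt\rho$.  The
next two results show that the new bounds are final.

\begin{theorem}[Order of the local coefficient]\label{thm:exact}
Let $N,k,m\ge1$, $p=km$, $R>0$ and $s=\min(k,1+R)$.  Consider all models
\eqref{eq:block} with $\nm{X_i}_\infty\le1$ that satisfy Assumption
\ref{a:chi} with $F_1=F_2=1$.  Over these models,
$$
\sup\E\Lambda_0\asymp
\min\Bigl\{N,\ \sqrt{N[s\ln(ep/s)+\ln\ln(e+R)]}\Bigr\}.
$$
\end{theorem}

Other values of $F_1$, $F_2$ and $M_Z$ reduce to these by scaling.  The
case $k=p$ shows that Theorem \ref{thm:local}, combined with the trivial
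bound $\Lambda_0\le2N$, has the right order for all $N$, $p$ and $R$ when
$a_{ih}=b_{ih}=1$.

\begin{theorem}[Order of the global coefficient]\label{thm:exact2}
Let $N\ge1$, $p\ge4N^2$ and $R>0$.  Over all models that satisfy Assumption
\ref{a:coord} with $a_{ih}=b_{ih}=1$,
$$
\sup\E\Lambda\asymp\min\Bigl\{N,\ \sqrt{N\ln p}\,
\Bigl[1+R\ln\Bigl(2+\frac N{(1+R)^2\ln p}\Bigr)\Bigr]\Bigr\}.
$$
\end{theorem}

For example, if $R=1$ and $p=4N^2$, the two worst-case orders differ by a
factor of order $\ln N$.  The global bound in \cite[Theorem 3.2]{chi} has
no such factor, but it uses the linear structure and the mixed derivatives
of $\gamma_i$.  Theorem \ref{thm:global} therefore does not contain that
bound for fixed $k$.  We do not determine the best logarithmic factor for
unstructured losses whose mixed second derivatives are also bounded.

\subsection{Preliminaries}

The four lemmas below are needed only for Theorems \ref{thm:exact} and
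\ref{thm:exact2}.  The first is Maurer's inequality \cite{maurer}.

\begin{lemma}\label{lem:maurer}
If $T\subset(\R^k)^N$ is bounded and $h_1,\ldots,h_N$ are
$(M,\ell_2)$-Lipschitz on $\R^k$, then
$\E\sup_{t\in T}\sum_i\eps_ih_i(t_i)\le
\sqrt2M\,\E\sup_{t\in T}\sum_{i,j}\eps_{ij}t_{ij}$.
\end{lemma}

The second is Talagrand's minoration for Rademacher processes
\cite[Section 6.4]{talagrand}.

\begin{lemma}\label{lem:sudakov}
Let $A\subset[-1,1]^n$ be a finite set whose distinct points are at
Euclidean distance at least $\eta$.  Then
$\E\max_{a\in A}\sum_l\eps_la_l\ge c\min(\eta^2,\eta\sqrt{\ln|A|})$.
\end{lemma}

The last two are proved in the Appendix.  Lemma \ref{lem:code} is a form of
the Gilbert--Varshamov bound.  Lemma \ref{lem:bump} puts disjoint bumps
with random coefficients on a code, as in \cite{feldman}.  The additional
point is to make their derivatives Lipschitz for the $\ell_\infty$ norm,
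uniformly in $k$.

\begin{lemma}\label{lem:code}
For integers $n\ge1$ and $Q\ge2$, there is $\cC\subset\{0,\ldots,Q-1\}^n$
with $|\cC|\ge e^{n/8}(Q/2)^{n/2}$, any two of whose elements differ in more
than $n/4$ places.  If $Q=2$, $\cC$ can be taken to be a subspace of
$\F_2^n$, and its dimension is then at least $n/8$.
\end{lemma}

\begin{lemma}\label{lem:bump}
Let $d\ge1$ be an integer, and suppose any two elements of
$\cC\subset\{0,1\}^k$ differ in at least $d$ places.  There is a function
$\gamma(t,y)$ on $\R^k\times\{-1,1\}^{\cC}$, linear in $y$, that satisfies
the conditions in Assumption \ref{a:chi} with $F_1=F_2=1$ and has
$\gamma(z,y)=dy_z/320$ for $z\in\cC$.
\end{lemma}

\subsection{Proof of local stochastic Lipschitz continuity}

By Assumption \ref{a:coord}, $\Phi$ has continuous paths,
$|\Delta_{h,\delta}f_i(u,y)|\le a_{ih}\delta$, and
$$
|\Delta^2_{h,\delta}f_i(u,y)|\le\int_0^\delta
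|\partial_hf_i(u+te_h,y)-\partial_hf_i(u+(t-\delta)e_h,y)|\,dt
\le b_{ih}\delta^2.
$$
By independence, \eqref{eq:incr} holds.  Apply Theorem \ref{thm:ratio} to
$\Phi(\theta+\cdot)$.  As $K$ is increasing, Theorem \ref{thm:local}
follows. \qed

\subsection{Proof of stochastic Lipschitz continuity}

By translation and scaling, assume $\theta=0$ and $\sigma_1=\sigma_2=1$, so
that $R=\rho$.  Given $u,v\in B_R$, pass from $u$ to $v$ one coordinate at
a time, starting with those for which $|v_h|\le|u_h|$.  This path stays in
$B_R$, which proves the first inequality of Theorem \ref{thm:global}.

For the second, we expand the derivative in difference quotients.  Let
$$
\eta_l=2^{-l}\rho/(1+\rho),\qquad
\Psi_{hl}=\Delta_{h,\eta_l}\Phi/\eta_l,\qquad l\ge0.
$$
By \eqref{eq:incr}, $\Psi_{h0}$ satisfies the conditions of Theorem
\ref{thm:amp} with $A=1$ and $B=2/\eta_0$.  For these values,
$1+BR^2/A\le2(1+\rho)^2$.  For $l\ge1$,
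$$
\Psi_{h,l-1}(u)-\Psi_{hl}(u)
=\frac{\Delta^2_{h,\eta_l}\Phi(u+\eta_le_h)}{2\eta_l}.
$$
This is a combination of translates of $\Phi$ whose coefficients have
absolute sum $2/\eta_l$.  So it satisfies the same conditions with
$A=\eta_l/2$ and $B=2/\eta_l$, and now $1+BR^2/A\le5(\rho/\eta_l)^2$.

Apply Theorem \ref{thm:amp} to each of these processes, with failure
probability $q_l=2^{-l-1}q/p$.  We have $H(t)\le Cxt$ for $t\ge1$.  Since
$\rho/\eta_l=2^l(1+\rho)$, we also have
$\ln(10/q_l)\le Cx(\rho/\eta_l)^2$.  Hence with probability at least $1-q$,
for all $h\le p$ and $l\ge1$,
$$
\sup_{B_R}|\Psi_{h0}|\le C(1+\rho)\sqrt x,\qquad
\sup_{B_R}|\Psi_{h,l-1}-\Psi_{hl}|\le C\rho\sqrt x.
$$
Let $L$ be the least nonnegative integer with $2^L(1+\rho)\ge\sqrt{N/x}$.
By Assumption \ref{a:coord} and the Cauchy--Schwarz inequality,
$$
|\partial_h\Phi-\Psi_{hL}|\le\eta_L\sum_ib_{ih}\le\eta_L\sqrt N
\le\rho\sqrt x.
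$$
Thus $|\partial_h\Phi|\le C\sqrt x\,[1+\rho(L+1)]$ on $B_R$.  Since
$L+1\le C\ln(2+N/((1+\rho)^2x))$, the proof is complete. \qed

\subsection{Proof of Theorem \ref{thm:exact}}

Write $Z_iu=(X_i^\top u_1,\ldots,X_i^\top u_k)$.  Step 1 proves the upper
bound and the other steps prove the lower bound.

\paragraph{\it Step 1.}
Assumption \ref{a:coord} holds with $a_{ih}=b_{ih}=1$, so
$\Lambda_0\le2N$.  If $1+R\le k$, the upper bound follows by integrating
the tail bound in Theorem \ref{thm:local}.  Suppose $1+R>k$, so that $s=k$.
By the same theorem, the points with $\nm{u-\theta}_1\le1$ contribute at
most $C\sqrt{N\ln(ep)}\le C\sqrt{Nk\ln(em)}$ to $\E\Lambda_0$.

It remains to treat $1<\nm{u-\theta}_1\le R$.  Let $r=2^l$ with
$1\le l\le\lceil\log_2R\rceil$, and let $\nu=(\nu_1,\ldots,\nu_k)$ consist
of nonnegative integers with sum at most $2k$.  There are
$\binom{3k}{k}\le8^k$ such $\nu$.  Put
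$$
W_{r\nu}=r^{-1}\sup\{|\Phi(\theta+v)-\Phi(\theta)|:
\nm{v_j}_1\le r\nu_j/k\text{ for all }j\le k\}.
$$
The functions $t\mapsto\gamma_i(Z_i\theta+t,Y_i)-\gamma_i(Z_i\theta,Y_i)$
are $(\sqrt k,\ell_2)$-Lipschitz and vanish at 0.  Symmetrization and
removal of the absolute value cost a factor 2 each.  So by Lemma
\ref{lem:maurer},
$$
\E W_{r\nu}\le4\sqrt{2k}\sum_{j\le k}\frac{\nu_j}k\,
\E\Bigl\|\sum_i\eps_{ij}X_i\Bigr\|_\infty\le16\sqrt{Nk\ln(2m)}.
$$
Changing one $Y_i$ changes $W_{r\nu}$ by at most 4, so
$\tau(\dev{W_{r\nu}})\le2\sqrt N$ by the bounded differences inequality.
Hence
$$
\E\max_{r,\nu}W_{r\nu}\le16\sqrt{Nk\ln(2m)}
+2\sqrt{2N\ln(8^k\lceil\log_2R\rceil)}.
$$
If $r/2<\nm v_1\le r$, take $\nu_j=\lceil k\nm{v_j}_1/r\rceil$ to get
$|\Phi(\theta+v)-\Phi(\theta)|/\nm v_1\le2W_{r\nu}$.  This gives the upper
bound.

\paragraph{\it Step 2.}
In all the examples below, $\theta=0$, the $Y_i$ are vectors of independent
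random signs, and the loss is linear in $y$, so it has mean zero.  Call a
number $V$ \emph{attained} if some admissible model has
$\E\Lambda_0\ge c\min(N,\sqrt{NV})$.  A sum of at most three attained
numbers is attained.  Lemma \ref{lem:sudakov} will always be used with
$\eta^2=N/4$.

Let $a=\min(\lfloor\log_2(m+1)\rfloor,\lceil N/8\rceil)$, so that
$a\ge c\min(\ln(em),N)$.  By Lemma \ref{lem:code}, there are
$x_1,\ldots,x_N\in\F_2^a$ such that for each nonzero $b\in\F_2^a$,
$x_i\cdot b=1$ for more than $N/4$ indices $i$.  Label $2^a-1$ of the $m$
coordinates by the nonzero $b$.  Set $X_{ib}=x_i\cdot b\in\{0,1\}$, and set
the other coordinates of $X_i$ to 0.

For $\gamma_i(t,y)=y^\top t$, we get
$\Lambda_0=\max_{j,b}|\sum_iY_{ij}X_{ib}|$.  This is the maximum of
$2k(2^a-1)\ge k2^a$ Rademacher sums, whose coefficient vectors are at
squared distance at least $N/4$ from each other.  Thus $\ln(ep)$ is
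attained, which settles the case $R<1$.  From here on, let $R\ge1$ and
$n=\min(k,\lfloor R\rfloor)$, so that $n\le s\le3n$.

\paragraph{\it Step 3.}
We show that $n\ln(em)$ and $n\ln(ek/n)$ are attained.  Suppose $\cC$ is as
in Lemma \ref{lem:bump} with $d=\lceil n/4\rceil$.  Suppose also that
$\mathcal U$ is a finite set of parameters such that
\begin{itemize}
\item[(i)] $\nm u_1\le n$ and $Z_iu\in\cC$ for all $u\in\mathcal U$ and
$i\le N$;
\item[(ii)] for distinct $u,u'\in\mathcal U$, $Z_iu\ne Z_iu'$ for at least
$N/4$ indices $i$.
\end{itemize}
Use the loss in Lemma \ref{lem:bump}.  Since $\E\Phi(0)=0$, Lemma
\ref{lem:sudakov} yields
$$
\E\Lambda_0\ge\frac d{320n}\,\E\max_{u\in\mathcal U}\sum_iY_{i,Z_iu}
\ge c\min\bigl(N,\sqrt{N\ln|\mathcal U|}\bigr).
$$
That is, $\ln|\mathcal U|$ is attained.  We make two choices of $\cC$ and
$\mathcal U$, padding code words with zeros to length $k$.

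First, keep the design of Step 2 and let $\cC\subset\F_2^n$ be the linear
code in Lemma \ref{lem:code}.  To each $n\times a$ matrix $B$ with all its
columns in $\cC$, assign the parameter with $u_j=e_{B_j}$ for $j\le n$ and
$u_j=0$ for $j>n$.  Here $B_j$ is the $j$th row of $B$, and $e_0=0$.  Then
$Z_iu$ is the product $Bx_i$ over $\F_2$, which lies in $\cC$.  Two distinct
matrices differ in some row, so (ii) holds by the choice of the $x_i$.  As
$|\mathcal U|\ge2^{an/8}$, $n\ln(em)$ is attained.

Second, let $X_i=e_1$ for all $i$, and $Q=\lfloor k/n\rfloor+1$.  Take the
$Q$-ary code of length $n$ in Lemma \ref{lem:code}.  Replace the letter 0
with the zero vector of $\R^{Q-1}$, and each letter $l\ge1$ with $e_l$.
This gives $\cC\subset\{0,1\}^k$, whose words have at most $n$ ones and
differ in at least $d$ places.  Let
$\mathcal U=\{(z_1e_1,\ldots,z_ke_1):z\in\cC\}$.  Then (i) and (ii) hold,
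and
$$
\ln|\mathcal U|\ge n/8+(n/2)\ln(Q/2)\ge cn\ln(ek/n).
$$

\paragraph{\it Step 4.}
Fix a smooth $\beta$ supported in $(1/2,2)$, with $\beta(1)>0$ and
$|\beta'|,|\beta''|\le1$.  Let $X_i=e_1$, $L=\lfloor\log_4R\rfloor$ and
$$
\gamma_i(t,y)=\sum_{l=0}^Ly_l4^l\beta(4^{-l}t_1).
$$
The summands have disjoint supports, so the model is admissible.  The points
$u=4^le_1$ give $\Lambda_0\ge\beta(1)\max_l|\sum_iY_{il}|$.  By Lemma
\ref{lem:sudakov}, $\ln(2L+2)$ is attained, and hence so is $\ln\ln(e+R)$.
Since $s\ln(ep/s)\le3n\ln(em)+3n\ln(ek/n)$, the lower bound follows. \qed

\subsection{Proof of Theorem \ref{thm:exact2}}

The upper bound follows from $\Lambda\le2N$ and Theorem \ref{thm:global},
on replacing $x$ inside the brackets with $\ln p$ and integrating the tail.
For the lower bound, $f_i(u,y)=y^\top u$ with random signs gives
$\E\Lambda\ge c\min(N,\sqrt{N\ln p})$ by Lemma \ref{lem:sudakov}.  So we may
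assume $\ln p\le N$, and only the term involving $R$ is left.  We use a
dyadic version of $wt\ln(w^2+t^2)$, the classical function with bounded
unmixed second derivatives and an unbounded mixed one.

Let $a=\lfloor\frac12\log_2p\rfloor$, so that $1\le a\le N$.  Let $n$ be the
largest power of 2 with $na\le N$.  Then $a\asymp\ln p$, $na\asymp N$ and
$n2^a\le p/2$.  Put
$$
r=\min(R,\sqrt n/2),\qquad L=\lfloor\log_2(\sqrt n/(2r))\rfloor\ge0.
$$
Fix a smooth $\chi:\R\to[0,1]$ equal to 1 on $[-1,1]$ and to 0 outside
$[-2,2]$.  Let $\psi(t)=t\chi(t)$ and
$$
\Gamma(w,t)=\sum_{l=0}^L4^{-l}\psi(2^lw)\psi(2^lt).
$$
For every $t$, $\sum_l|\psi(2^lt)|\le4$.  Hence the first and the unmixed
second derivatives of $\Gamma$ are bounded by a universal constant $C_0$.
Moreover, $\partial_w\Gamma(0,t)=t\sum_l\chi(2^lt)$, which equals $(L+1)t$
when $|t|\le2^{-L}$.  Therefore, for all $t$,
\begin{equation}\label{eq:almost}
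|\partial_w\Gamma(0,t)-(L+1)t|\le(L+1)2^Lt^2.
\end{equation}

Let $A$ be an $n\times n$ Hadamard matrix.  Index $na$ of the observations
by pairs $(i,\alpha)$ with $i\le n$ and $\alpha\le a$, and give the others
zero loss.  Let $Y=(Y_{i\alpha})$ consist of independent random signs.
Write $u=(w,v)$ with $w\in\R$, and index $n2^a$ coordinates of $v$ by pairs
$(j,b)$ with $j\le n$ and $b\in\{-1,1\}^a$.  Take $\theta=0$ and
$$
f_{i\alpha}(u,y)=C_0^{-1}y\,\Gamma(w,t_{i\alpha}(v)),\qquad
t_{i\alpha}(v)=\sum_{j,b}A_{ij}b_\alpha v_{jb}.
$$
As $|A_{ij}b_\alpha|=1$, Assumption \ref{a:coord} holds with all bounds
equal to 1.

Let $B$ be the $n\times a$ matrix of the signs of $A^\top Y$, the sign of 0
being 1, and let $B_j$ be its rows.  Choose
$v=(r/n)\sum_je_{(j,B_j)}$.  Then $\nm v_1=r$, and the matrix
$(t_{i\alpha}(v))$ equals $(r/n)AB$.  Consequently,
$$
\sum_{i,\alpha}t_{i\alpha}(v)^2=r^2a,\qquad
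\E\sum_{i,\alpha}Y_{i\alpha}t_{i\alpha}(v)
=\frac rn\sum_{j,\alpha}\E|(A^\top Y)_{j\alpha}|\ge ra\sqrt{n/3}.
$$
Here we used $\E|\xi|\ge(\E\xi^2)^{3/2}(\E\xi^4)^{-1/2}\ge\sqrt{n/3}$ for a
sum $\xi$ of $n$ independent signs.  Since $\Phi$ is smooth,
$\Lambda\ge\partial_w\Phi(0,v)$.  By \eqref{eq:almost} and
$2^Lr\le\sqrt n/2$,
$$
\E\Lambda\ge C_0^{-1}(L+1)ra\bigl(\sqrt{n/3}-2^Lr\bigr)
\ge c(L+1)ra\sqrt n.
$$
If $R\ge\sqrt n/2$, this is at least $cN$.  Otherwise $r=R$ and
$L+1\ge c\ln(2+n/R^2)$, so it is at least
$cR\sqrt{N\ln p}\,\ln(2+N/(R^2\ln p))$.  Either bound finishes the proof.
\qed

\section{Lasso for coordinatewise smooth losses}\label{sec:lasso}

Fix $q\in(0,1)$ and define
$$
M(r)=9\sigma_1\sqrt{K(\sigma_2r/\sigma_1)+\ln(10/q)}.
$$
Let $D\ni\theta$ be compact, with $\ell_1$ diameter at most $R_0$.  By
Theorem \ref{thm:local}, $M(R_0)$ can serve as the constant $M_q$ in the
Lasso bound of \cite[Theorem 4.1]{chi}.  Since one event covers all radii
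and $M$ grows at most like a square root, a few repetitions of Lasso remove
$R_0$ from the bound.

Suppose $\theta$ has support $J$ with $|J|\le S$, and write $v_J$ for the
restriction of $v$ to $J$.  Let $\cL(u)=\sum_i\E f_i(u,Y_i)$.  Given
$\kappa>0$, put $D_0=D$ and, for $t=0,1,\ldots$,
\begin{gather*}
\hat\theta_t\in\mathop{\arg\min}_{u\in D_t}
\Bigl\{\sum_if_i(u,Y_i)+2M(R_t)\nm u_1\Bigr\},\\
R_{t+1}=\frac{24SM(R_t)}{\kappa N},\qquad
D_{t+1}=\{u\in D:\nm{u-\hat\theta_t}_1\le R_{t+1}/2\}.
\end{gather*}

\begin{theorem}\label{thm:lasso}
Suppose Assumption \ref{a:coord} holds and $\theta$ minimizes $\cL$ on $D$.
Suppose also that $\cL(\theta+v)-\cL(\theta)\ge\kappa N\nm v_2^2$ whenever
$\theta+v\in D$ and $\nm{v_{J^c}}_1\le3\nm{v_J}_1$.  Then with probability
at least $1-q$, for all $t\ge0$,
\begin{equation}\label{eq:err}
\nm{\hat\theta_t-\theta}_2\le3\sqrt S\,M(R_t)/(\kappa N).
\end{equation}
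Let $\zeta=S\sigma_2\sqrt{\ln(2p/q)}/(\kappa N)$.  If
$2^t\ge\ln(1+\sigma_2R_0/\sigma_1)$, the right hand side is at most
$$
C(1+\zeta)\,\sigma_1\sqrt{S\ln(2p/q)}/(\kappa N).
$$
\end{theorem}

If $\sigma_1,\sigma_2=O(\sqrt N)$, $\kappa$ is bounded below, and
$S^2\ln p=O(N)$, this is the usual rate $\sqrt{S\ln p/N}$.  The procedure
uses $S/\kappa$, and $\kappa$ may itself depend on $D$.

\subsection{Proof of Theorem \ref{thm:lasso}}

Work on the event in Theorem \ref{thm:local}.  Suppose $\theta\in D_t$,
which is true for $t=0$, and put $v=\hat\theta_t-\theta$.  Then
$\nm v_1\le R_t$.  As in \cite{brt}, comparing the objective at
$\hat\theta_t$ and at $\theta$ gives
\begin{align*}
0\le\cL(\hat\theta_t)-\cL(\theta)
&\le M(R_t)\bigl(\nm v_1+2\nm\theta_1-2\nm{\hat\theta_t}_1\bigr)\\
&\le M(R_t)\bigl(3\nm{v_J}_1-\nm{v_{J^c}}_1\bigr).
\end{align*}
So $\nm{v_{J^c}}_1\le3\nm{v_J}_1$, and then
$\kappa N\nm v_2^2\le3M(R_t)\sqrt S\nm v_2$.  This is \eqref{eq:err}.  Also
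$\nm v_1\le4\sqrt S\nm v_2\le R_{t+1}/2$, so $\theta\in D_{t+1}$ and the
induction continues.

Let $y_t=1+\sigma_2R_t/\sigma_1$.  By \eqref{eq:K},
$M(R_t)\le C\sigma_1\sqrt{y_t\ln(2p/q)}$, and hence
$y_{t+1}\le(1+C\zeta)\sqrt{y_t}$.  Iterating gives
$y_t\le(1+C\zeta)^2y_0^{2^{-t}}$, which is at most $e(1+C\zeta)^2$ once
$2^t\ge\ln y_0$. \qed

\section{Hidden variable model}\label{sec:hidden}

In the model of \cite[Section 5]{chi}, the pairs $(\omega_i,Y_i)$ are
independent, with densities proportional to
$g_i(x_i(\omega)^\top\theta)k_i(\omega,y)$, and only the $Y_i$ are observed.
Write $X_i=x_i(\omega_i)$.  Up to a nonrandom term, the negative
log-likelihood at $u$ minus that at $\theta$ is $\sum_if_i(u,Y_i)$, where
$$
f_i(u,y)=-\ln\E\Bigl[\frac{g_i(X_i^\top u)}{g_i(X_i^\top\theta)}
\Bigm|Y_i=y\Bigr].
$$
This loss may involve infinitely many linear forms, which is no obstacle
for Assumption \ref{a:coord}.

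\begin{theorem}\label{thm:hidden}
Suppose $\nm{X_i}_\infty\le M_X$, $g_i>0$, and $g_i'$ is locally Lipschitz.
Suppose $|g_i'|\le\kappa_1g_i$, and $|g_i''|\le\kappa_2g_i$ almost
everywhere, where $\kappa_1>0$.  Then Theorems \ref{thm:local} and
\ref{thm:global} apply with $\sigma_1=\kappa_1M_X\sqrt N$ and
$\rho=(\kappa_1+\kappa_2/\kappa_1)M_XR$.  In particular, with probability
at least $1-q$,
$$
\Lambda_0\le C\kappa_1M_X\sqrt{N[(1+\rho)\ln(2p)+\ln(1/q)]}.
$$
\end{theorem}

The bound in \cite[Theorem 5.1]{chi} is quadratic in $R$.  It assumes
$0<A_g\le g_i\le B_g$, $|g_i'|\le F_1$, and that $g_i'$ is $F_2$-Lipschitz.
These conditions imply ours, with $\kappa_1=F_1/A_g$ and
$\kappa_2=F_2/A_g$.  Theorem \ref{thm:hidden} also covers exponential
tilting, $g_i(t)=e^t$, with $\kappa_1=\kappa_2=1$.

\subsection{Proof of Theorem \ref{thm:hidden}}

Fix $i$, $u$, $h$ and $y$, and let $I(t)=\exp\{-f_i(u+te_h,y)\}$.  The bound
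$g_i(s+t)\le e^{\kappa_1|t|}g_i(s)$ justifies dominated convergence and
Fubini's theorem under the conditional expectation.  They show that $I'$
exists and is locally absolutely continuous, with
$|I'|\le\kappa_1M_XI$ and, almost everywhere, $|I''|\le\kappa_2M_X^2I$.
Since $(\ln I)''=I''/I-(I'/I)^2$, Assumption \ref{a:coord} holds with
$a_{ih}=\kappa_1M_X$ and $b_{ih}=(\kappa_1^2+\kappa_2)M_X^2$. \qed

\section*{Appendix: miscellaneous proofs}

\begin{proof}[Proof of Lemma \ref{lem:code}]
By Hoeffding's inequality, $\sum_{l\le n/4}\binom nl\le2^ne^{-n/8}$.  Since
$Q-1\le(Q/2)^2$, a Hamming ball of radius $n/4$ has at most
$2^ne^{-n/8}(Q/2)^{n/2}$ elements.  If $\cC$ is maximal with the required
separation, the balls of this radius around its elements cover all $Q^n$
words.  This gives the bound on $|\cC|$.  For $Q=2$, take a maximal subspace
with the required separation.  The balls again cover, because an uncovered
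vector could be adjoined to the subspace.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bump}]
Let $P=\{w\in\R^k:\nm w_\infty\le1,\ \nm w_1\le d\}$ and
$$
\varphi(t)=\max_{w\in P}\bigl(w^\top t-\nm w_2^2/2\bigr).
$$
The function $\varphi$ is convex, even, nonnegative and
$(d,\ell_\infty)$-Lipschitz, with $\varphi(0)=0$.  It is continuously
differentiable, and its gradient is the unique maximizer, namely the
Euclidean projection of $t$ on $P$.  By the Karush--Kuhn--Tucker conditions,
$$
\partial_j\varphi(t)=\mathrm{sign}(t_j)\min\{1,(|t_j|-\lambda(t))^+\},
$$
where $\lambda(t)$ is the least $\lambda\ge0$ with
$\sum_j\min\{1,(|t_j|-\lambda)^+\}\le d$.  From this definition,
$\lambda(t')\le\lambda(t)+\nm{t-t'}_\infty$.  Hence $\partial_j\varphi$ is
$(2,\ell_\infty)$-Lipschitz and $|\partial_j\varphi|\le1$.

Let $z\ne z'$ be in $\cC$.  Take $w$ equal to $(z'-z)/2$ on $d$ of the
coordinates where they differ, and to 0 elsewhere.  This shows
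$\varphi((z'-z)/2)\ge d/8$.  By convexity and evenness,
$\varphi(t-z)+\varphi(t-z')\ge d/4$ for all $t$.  So the sets
$O_z=\{t:\varphi(t-z)<d/8\}$, $z\in\cC$, are disjoint.  Define
$$
\phi_z(t)=d\,\bigl[(1-8\varphi(t-z)/d)^+\bigr]^2.
$$
Then $\phi_z(z)=d$, and both $\phi_z$ and its gradient vanish outside $O_z$.
The derivative
$$
\partial_j\phi_z(t)=-16\,(1-8\varphi(t-z)/d)^+\,\partial_j\varphi(t-z)
$$
is bounded by 16 and is $(160,\ell_\infty)$-Lipschitz.  Any one point lies
in at most one $O_z$, and any two points meet at most two of these sets.
Therefore $\gamma(t,y)=\sum_{z\in\cC}y_z\phi_z(t)/320$ has the stated
properties.
\end{proof}

\end{document}
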